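\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\title{Iterated convexification of bounded rank-one sets:\\ two side constraints suffice, and three converge geometrically for QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Kocuk and Santana showed that a bounded set of nonnegative rank-1 matrices with two linear side constraints has a second-order cone representable convex hull. We prove that these hulls generate all the others: after one slack row is added, the convex hull of such a set with any number of side constraints is the limit of repeatedly convexifying two valid inequalities at a time. For the symmetric $n\times n$ rank-1 formulation of a bounded quadratically constrained quadratic program, three inequalities at a time give geometric convergence, with no constraint qualification. With $k$ inequalities at a time, the worst-case number of rounds needed to come within $\eps$ of the convex hull of the $\eps$-feasible points is $\Theta(n\log(1/\eps)/\log k)$, for $3\le k\le 1/\eps$ and $\eps\le(6n)^{-4}$. If the minimizer is unique and satisfies a second-order sufficient condition, three inequalities at a time reach the optimal value in finitely many rounds. With two inequalities, $\Omega(1/\eps)$ rounds can be necessary and finite convergence can fail. Without symmetry, every fixed $k$ needs $\Omega(\eps^{-1/2})$ rounds on some instances whose size depends only on $k$. Finally, we apply the geometric rate to the generalized pooling problem.
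\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider a bounded quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:qcqp}
\min\{c(z)\,|\,q_j(z)\ge0\ \ \forall j\in\{1,\dots,m\},\ z\in[0,1]^{n-1}\},
\end{equation}
where $c$ and the $q_j$ are arbitrary polynomials of degree at most two. Once products of variables are treated as new variables, \eqref{eq:qcqp} becomes a linear program with one additional rank constraint. This led Dey, Kocuk and Santana~\cite{DKS} to study the sets
\begin{equation}\label{eq:U}
\cU^m([A^i,b_i]_{i=1}^m):=\{W\in\R^{n_1\times n_2}_+\,|\,\langle A^i,W\rangle\le b_i\ \ \forall i\in\{1,\dots,m\},\ \rank(W)\le1\}.
\end{equation}
Suppose that this set is bounded. They showed that for $m=1$ its convex hull is obtained by dropping the rank constraint. For $m=2$ the convex hull is second-order cone representable (SOCr), and one can optimize over it in polynomial time~\cite[Proposition~1 and Theorem~2]{DKS}.

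Such results are meant to be used as in integer programming: one takes a few valid inequalities of a large problem, convexifies the set that they define, and adds the resulting cuts. In integer programming this practice has a theoretical foundation. Chv\'atal~\cite{Chvatal} proved that repeatedly rounding single inequalities produces the integer hull of any polytope. In the unit cube $O(n^2\log n)$ rounds suffice~\cite{ES}, and $\Omega(n^2)$ rounds can be necessary~\cite{RS}.

We ask the corresponding questions for the sets \eqref{eq:U}. Does a fixed number of side constraints at a time suffice to recover the convex hull of a set with arbitrarily many? If so, how many constraints are needed, and how many rounds?

\subsection{Contributions}
In Section~\ref{sec:closure} we define the $k$-constraint closure, which applies all cuts coming from sets \eqref{eq:U} with $k$ valid inequalities with positive coefficients. We also define the $\eps$-rank. This is the number of rounds after which the relaxation lies within $\eps$ of the convex hull of the points that satisfy the side constraints and violate the rank constraint by at most $\eps$. Our results are as follows.
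\begin{enumerate}
\item For every bounded set \eqref{eq:U}, normalized by one slack row, the iterated two-constraint closure converges to the convex hull. Our bound on the $\eps$-rank is logarithmic in the matrix size and independent of the number of side constraints (Theorem~\ref{thm:two}).
\item For the symmetric sets that represent QCQPs, the $k$-constraint closure converges geometrically as soon as $k\ge3$. For $3\le k\le1/\eps$ and $\eps\le(6n)^{-4}$, we determine the worst-case $\eps$-rank up to an absolute constant (Theorem~\ref{thm:geo}). The proof rests on a contraction by the factor $\sin(\pi/k)$, which is $1$ for $k=2$ and smaller for $k\ge3$.
\item If a QCQP has a unique minimizer and a second-order sufficient condition holds there, the three-constraint closure gives the exact optimal value after finitely many rounds (Theorem~\ref{thm:finite}).
\item A bound logarithmic in $1/\eps$ needs both the third constraint and the symmetry, and finite convergence needs the third constraint (Theorems~\ref{thm:slowtwo} and~\ref{thm:slowrect}).
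\end{enumerate}
Table~\ref{tab:summary} collects the rates. In Section~\ref{sec:pool} we show that, once the squares of the proportion variables are added to the generalized pooling problem, cuts from $2\times2$ rank-1 sets with three side constraints close the duality gap geometrically. All these results count rounds. We do not claim that one can optimize over a closure in polynomial time.

\begin{table}[h]
\centering
\caption{Worst-case $\eps$-rank as $\eps\to0$. Constants may depend on $k$ and on the matrix size, except in the $\Theta$ entry. The last lower bound needs $n_1,n_2>(k+3)(k+4)$; the others need $n_1,n_2\ge2$.}
\label{tab:summary}
\begin{tabular}{ccc}
\toprule
& Symmetric sets (QCQPs) & General sets\\
\midrule
$k=2$ & $\Omega(\eps^{-1})$, $O(\eps^{-1}\log(1/\eps))$ & $\Omega(\eps^{-1})$, $O(\eps^{-2}\log(1/\eps))$\\
$k\ge3$ & $\Theta(n\log(1/\eps)/\log k)$ & $\Omega(\eps^{-1/2})$, $O(\eps^{-2}\log(1/\eps))$\\
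\bottomrule
\end{tabular}
\end{table}

\section{General results}\label{sec:general}
\textbf{Notation:} We write $[n]:=\{1,\dots,n\}$, and $e$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and distances between matrices are measured in the entrywise $\ell_1$-norm unless stated otherwise. Let
\[
\Delta:=\{W\in\R_+^{n_1\times n_2}\,|\,e^\top We=1\},\qquad \cR:=\{W\in\Delta\,|\,\rank(W)=1\}.
\]
For $W\in\Delta$ we put $x:=We$ and $y:=W^\top e$, and likewise $x',y'$ for $W'$. We measure the violation of the rank constraint by
\[
\delta(W):=\max\{\alpha^\top\Sigma(W)\beta\,|\,\alpha\in[-1,1]^{n_1},\ \beta\in[-1,1]^{n_2}\},\qquad \Sigma(W):=W-xy^\top .
\]
Thus $W\in\cR$ if and only if $\delta(W)=0$. A subset of $\Delta$ is \emph{symmetric} if $n_1=n_2=n$ and all its members are symmetric matrices. Throughout, $0<\eps<1$.

\subsection{The $k$-constraint closure}\label{sec:closure}
We work with sets $P\cap\cR$, where $P\subseteq\Delta$ is a polytope. Every bounded set \eqref{eq:U} can be put in this form. Scale it so that $e^\top We\le1$ on it, append a row that appears in no side constraint, and require all entries to sum to $1$. A member $xy^\top$ with $e^\top y=1$ extends by the row $(1-e^\top x)y^\top$, so deleting the new row maps $P\cap\cR$ onto the scaled set.

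The QCQP \eqref{eq:qcqp} gives a symmetric polytope. Put $x_i=z_i/(n-1)$ for $i<n$ and $x_n=1-\sum_{i<n}x_i$. Every quadratic function $q$ on $H:=\{x\in\R^n\,|\,e^\top x=1\}$ equals $x^\top Qx$ for a unique symmetric $Q$, and we write $\Lambda(q)$ for the linear function $W\mapsto\langle Q,W\rangle$. With the variable bounds included among the $q_j$, let
\begin{equation}\label{eq:P}
P=\{W\in\Delta\,|\,W=W^\top,\ \Lambda(q_j)(W)\ge0\ \ \forall j\in[m]\}.
\end{equation}
Then $P\cap\cR$ consists of the matrices $xx^\top$ with $x$ feasible.

For a compact convex set $K\subseteq\Delta$, we define the \emph{$k$-constraint closure}
\[
N_k(K):=K\cap\bigcap\conv\big(\cU^k([A^i,1]_{i=1}^k)\big),
\]
where the intersection runs over all entrywise positive $A^1,\dots,A^k$ such that $\langle A^i,W\rangle\le1$ on $K$. The inequality $e^\top We\le1$, if it is used, counts as one of the $k$ constraints. For $k=2$, each hull in the intersection is one of the SOCr sets of~\cite{DKS}. The following description is more convenient.

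\begin{lemma}\label{lem:rule}
A point $W\in K$ lies in $N_k(K)$ if and only if $g(W)\le0$ for all affine functions $g,f_1,\dots,f_k$ with
\begin{equation}\label{eq:rule}
f_1,\dots,f_k\le0\ \text{ on }K,\qquad g\le\max\{f_1,\dots,f_k\}\ \text{ on }\cR .
\end{equation}
\end{lemma}
\begin{proof}
The set $\cU^k([A^i,1]_{i=1}^k)$ is compact and consists of the matrices $\theta W$ with $W\in\cR$ and $0\le\theta\le1/\max_i\langle A^i,W\rangle$. A valid inequality $\langle B,W\rangle\le b$ has $b\ge0$, and if $b=0$ it follows from $W\ge0$. So only the case $b=1$ matters. Such an inequality is valid if and only if $\langle B,\cdot\rangle\le\max_i\langle A^i,\cdot\rangle$ on $\cR$, which is \eqref{eq:rule} for $f_i=\langle A^i,\cdot\rangle-1$ and $g=\langle B,\cdot\rangle-1$. Conversely, every affine function agrees on $\Delta$ with a linear one. Given \eqref{eq:rule}, let $A^i$ and $B$ represent $1+\theta f_i$ and $1+\theta g$. For small $\theta>0$ the $A^i$ are positive.
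\end{proof}

We call $g\le0$ a \emph{$k$-cut} with \emph{premises} $f_i\le0$. By Lemma~\ref{lem:rule}, $N_k(K)$ is compact and convex, contains $K\cap\cR$, grows with $K$, and shrinks with $k$. Also $N_1(K)=K$, because $\conv(\cR)=\Delta$. We write $N_k^t$ for $t$ applications of $N_k$.

Let $P^\eps:=\{W\in P\,|\,\delta(W)\le\eps\}$ be the set of $\eps$-feasible points. The \emph{$\eps$-rank} $r_k(P,\eps)$ is the least $t$ such that every point of $N_k^t(P)$ is within distance $\eps$ of $\conv(P^\eps)$. If $P^\eps$ is empty, this means that $N_k^t(P)$ is empty.

\subsection{Convergence with two side constraints}

\begin{theorem}\label{thm:two}
For every polytope $P\subseteq\Delta$, we have
\[
\bigcap_{t\ge0}N_2^t(P)=\conv(P\cap\cR)\qquad\text{and}\qquad
r_2(P,\eps)\le\Big\lceil\frac{8\ln(n_1n_2)}{\eps^2}\Big\rceil\Big\lceil\log_2\frac2\eps\Big\rceil .
\]
\end{theorem}

The idea is that a point which survives a round, and is far from rank one, must be an average of points whose row or column sums are far apart.

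\begin{lemma}\label{lem:split}
Let $W\in N_2(K)$, $\alpha\in[-1,1]^{n_1}$ and $\beta\in[-1,1]^{n_2}$. Then there is a random $W'\in K$, taking finitely many values, such that $\E W'=W$ and
\[
\E\,|\alpha^\top(x'-x)+\beta^\top(y'-y)|\ \ge\ \alpha^\top\Sigma(W)\beta .
\]
In particular, if $K$ is symmetric, then $\Sigma(W)\succeq0$ for all $W\in N_2(K)$.
\end{lemma}
\begin{proof}
Let $a=\alpha^\top x$ and $b=\beta^\top y$. Consider the affine functions
\[
D(W'):=(\alpha^\top x'-a)+(\beta^\top y'-b),\qquad p(W'):=(\alpha-ae)^\top W'(\beta-be).
\]
We have $p(W)=\alpha^\top\Sigma(W)\beta$. On $\cR$, the function $p$ is the product of the two summands of $D$, and $|D|\le4$. Hence $p\le D^2/4\le|D|$ on $\cR$.

Suppose that no such $W'$ exists. Then $(W,p(W))$ lies strictly above the compact set $\conv\{(W',|D(W')|)\,|\,W'\in K\}$. Since $W\in K$, separation gives an affine $F$ with $F\ge|D|$ on $K$ and $F(W)<p(W)$. Now $p-F\le0$ is a $2$-cut with premises $\pm D-F\le0$, and $W$ violates it. This is a contradiction.

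For the last claim take $\beta=-\alpha$. The left-hand side is then zero, so $\alpha^\top\Sigma(W)\alpha\ge0$.
\end{proof}

\begin{lemma}\label{lem:boost}
Suppose that, for every compact convex $K\subseteq P$, every point of $N_2^T(K)$ is the mean of a finitely supported random $W'\in K$ with $\Pr(\delta(W')\le\eps)\ge1/2$. Then $r_2(P,\eps)\le T\lceil\log_2(2/\eps)\rceil$.
\end{lemma}
\begin{proof}
Let $j=\lceil\log_2(2/\eps)\rceil$ and $W\in N_2^{jT}(P)$. Decompose $W$ into points of $N_2^{(j-1)T}(P)$, keep those in $P^\eps$, and decompose the others again. After $j$ steps, $W=(1-\lambda)W^1+\lambda W^2$ with $W^1\in\conv(P^\eps)$, $W^2\in\Delta$ and $\lambda\le2^{-j}$. The distance from $W$ to $W^1$ is at most $2\lambda\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\Phi(W)\in[0,\ln(n_1n_2)]$ be the sum of the entropies of the probability vectors $x$ and $y$. Apply Lemma~\ref{lem:split} with $\alpha,\beta$ attaining $\delta(W)$. Since $\E x'=x$ and $\E y'=y$, Pinsker's inequality $\mathrm{KL}(x'\|x)\ge\frac12\|x'-x\|_1^2$ gives
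\[
\Phi(W)-\E\Phi(W')=\E\big[\mathrm{KL}(x'\|x)+\mathrm{KL}(y'\|y)\big]\ge\tfrac14\E\big(\|x'-x\|_1+\|y'-y\|_1\big)^2\ge\tfrac14\delta(W)^2 .
\]
Let $T=\lceil8\ln(n_1n_2)/\eps^2\rceil$ and $W_0\in N_2^T(K)$. We define a martingale $W_t\in N_2^{T-t}(K)$. If $\delta(W_t)\le\eps$, put $W_{t+1}=W_t$. Otherwise obtain $W_{t+1}$ from $W_t$ as above. At each step the second case has probability at least $\Pr(\delta(W_T)>\eps)$. Summing the expected decreases of $\Phi$, we get
\[
\tfrac14T\eps^2\Pr(\delta(W_T)>\eps)\le\ln(n_1n_2).
\]
So this probability is at most $1/2$, and Lemma~\ref{lem:boost} gives the bound on $r_2(P,\eps)$.

A point of $\bigcap_tN_2^t(P)$ is therefore within $\eps$ of $\conv(P^\eps)$ for every $\eps$. By Carath\'eodory's theorem and compactness, it lies in $\conv(P\cap\cR)$. The reverse inclusion holds because no point of $P\cap\cR$ is ever cut off.
\end{proof}

\subsection{Geometric convergence with three side constraints}
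We now turn to symmetric sets, where one more constraint changes the dependence on $1/\eps$ from polynomial to logarithmic.

\begin{theorem}\label{thm:geo}
Let $n\ge2$, $k\ge3$ and $\rho:=\sin(\pi/k)$. Then the following hold.
\begin{enumerate}
\item Every symmetric polytope $P\subseteq\Delta$ satisfies
\[
r_k(P,\eps)\le1+n\Big\lceil\frac{\ln(2\sqrt n\,\eps^{-3/2})}{\ln(1/\rho)}\Big\rceil .
\]
\item If $\eps\le1/(16n^2)$, there is a symmetric polytope $P\subseteq\Delta$ with
\[
r_k(P,\eps)\ge\frac{n-1}{\ln k}\,\ln\frac1{6n\sqrt\eps}.
\]
\item For every symmetric polytope $P\subseteq\Delta$ with $P\cap\cR\ne\emptyset$, there are $C>0$ and $\gamma<1$ such that the Hausdorff distance between $N_k^t(P)$ and $\conv(P\cap\cR)$ is at most $C\gamma^t$ for all $t$.
\end{enumerate}
In particular, for $k\le1/\eps$ and $\eps\le(6n)^{-4}$, the largest $\eps$-rank of a symmetric polytope is $\Theta(n\log(1/\eps)/\log k)$, with absolute constants.
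\end{theorem}

When $\Sigma(W)\succeq0$, put $\sigma_i(W):=(W_{ii}-x_i^2)^{1/2}$. The next lemma is the main step. It says that if an inequality holds up to a multiple of $\sigma_i$, then one round shrinks that multiple by the factor $\rho$.

\begin{lemma}\label{lem:contract}
Let $K\subseteq\Delta$ be compact, convex and symmetric, with $\Sigma\succeq0$ on $K$. Let $F$ be affine, $c\ge0$ and $i\in[n]$. If $F\le c\,\sigma_i$ on $K$, then $F\le\rho\,c\,\sigma_i$ on $N_k(K)$.
\end{lemma}
\begin{proof}
Consider the affine map $Y_i(W):=\left[\begin{smallmatrix}1&y_i\\x_i&W_{ii}\end{smallmatrix}\right]$. On $K$, this matrix is positive semidefinite with determinant $\sigma_i^2$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:sigma}
2\sigma_i=\inf\{\langle Q,Y_i\rangle\,|\,Q\succ0,\ \det Q=1\}\qquad\text{on }K.
\end{equation}
Fix such a matrix $Q=G^\top G$, with $G$ of size $2\times2$. Put $\kappa:=\cos(\pi/k)>0$, $\theta_j:=2\pi j/k$ and
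\[
Q_j:=\frac1\rho\,G^\top\left(I-\kappa\begin{bmatrix}\cos\theta_j&\sin\theta_j\\ \sin\theta_j&-\cos\theta_j\end{bmatrix}\right)G,\qquad j\in[k].
\]
The matrix in parentheses has eigenvalues $1\pm\kappa$, and $1-\kappa^2=\rho^2$. So $Q_j\succ0$ and $\det Q_j=1$. By \eqref{eq:sigma}, the inequalities $F-\frac c2\langle Q_j,Y_i\rangle\le0$ hold on $K$.

At a point of $\cR$, symmetric or not, we have $Y_i=\xi\eta^\top$ with $\xi=(1,x_i)^\top$ and $\eta=(1,y_i)^\top$. Let $\phi$ and $\psi$ be the polar angles of $G\xi$ and $G\eta$, and let $\lambda=\|G\xi\|\,\|G\eta\|$. Then
\[
\langle Q,Y_i\rangle=\lambda\cos(\phi-\psi),\qquad
\langle Q_j,Y_i\rangle=\frac\lambda\rho\big(\cos(\phi-\psi)-\kappa\cos(\phi+\psi-\theta_j)\big).
\]
Some $\theta_j$ is within $\pi/k$ of $\phi+\psi$ modulo $2\pi$. For this $j$ we have $\cos(\phi+\psi-\theta_j)\ge\kappa\ge\kappa\cos(\phi-\psi)$, and so
\[
\langle Q_j,Y_i\rangle\le\frac{1-\kappa^2}\rho\,\langle Q,Y_i\rangle=\rho\,\langle Q,Y_i\rangle .
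\]
Hence $F-\frac{\rho c}2\langle Q,Y_i\rangle\le0$ is a $k$-cut whose premises are the $k$ inequalities above. Taking the infimum over $Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
To prove (i), let $K=N_k(P)$. By Lemma~\ref{lem:split}, $\Sigma\succeq0$ on $K$. Put $\sigma:=\sum_i\sigma_i$. Since $|\Sigma_{ij}|\le\sigma_i\sigma_j$ and $\sigma_i^2\le W_{ii}\le x_i$, we have $\delta\le\sigma^2\le n$ on $K$. We claim that, for every affine $f$ and $c\ge0$,
\begin{equation}\label{eq:cyc}
f\le c\,\sigma\ \text{ on }K\qquad\Longrightarrow\qquad f\le\rho^tc\,\sigma\ \text{ on }N_k^{nt}(K).
\end{equation}
Indeed, suppose that $f\le\sum_lc_l\sigma_l$ on the current set, with all $c_l\ge0$, and fix $i$. For any matrices $Q^l\succ0$ of determinant $1$, Lemma~\ref{lem:contract} applies to $F=f-\sum_{l\ne i}\frac{c_l}2\langle Q^l,Y_l\rangle$. Taking the infimum over the $Q^l$, we see that one round replaces $c_i$ by $\rho c_i$. Cycling $t$ times through $i\in[n]$ proves \eqref{eq:cyc}.

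Now let $f=\langle B,\cdot\rangle-\max_{P^\eps}\langle B,\cdot\rangle$, where $B$ has entries in $[-1,1]$. If $P^\eps$ is empty, let $f\equiv2$. In both cases $f\le0$ on $P^\eps$ and $f\le2$ on $\Delta$, so $f\le2\sigma/\sqrt\eps$ on $K$. If $t$ is the ceiling in (i), then \eqref{eq:cyc} gives $f\le2\rho^t\sqrt{n/\eps}\le\eps$ on $N_k^{1+nt}(P)$. If $P^\eps$ is empty, this set is therefore empty. Otherwise, since $B$ is arbitrary, each of its points is within distance $\eps$ of $\conv(P^\eps)$.

To prove (ii), let $\mathcal B\subseteq H$ be the ball with center $x^0=e/n$ and radius $R=1/n$. It has dimension $d=n-1$ and consists of nonnegative vectors. Let $\cC_V$ be the set of quadratic functions $q$ on $H$ such that $q\ge0$ on the boundary of $\mathcal B$ and $\{x\in\mathcal B\,|\,q(x)<0\}$ has volume at most $V$.

We first show that $\cC_V$ is a closed convex cone. It is closed by Fatou's lemma. Suppose that $q\in\cC_V$ is negative at a point of $\mathcal B$. Then $q$ is strictly convex along every line through this point. Hence, in orthonormal coordinates on $H$, we have $q(x)=(x-a)^\top A(x-a)-b$ with $A\succ0$ and $b>0$. The set $\{q<0\}$ is an ellipsoid inside $\mathcal B$, and its volume is an increasing function of $b/(\det A)^{1/d}$. The sum of two such functions has $A=A_1+A_2$ and $b\le b_1+b_2$. By Minkowski's inequality $(\det A)^{1/d}\ge(\det A_1)^{1/d}+(\det A_2)^{1/d}$, its ratio is at most the larger of the two given ratios. So the sum lies in $\cC_V$. This is also clear when one of the two summands is nonnegative on $\mathcal B$.

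Let $\mathcal B'$ be the ball with center $x^0$ and radius $R/2$. Choose a finite set $\mathcal A\subseteq\mathcal B'$ such that each point of $\mathcal B'$ is within $\sqrt\eps$ of $\mathcal A$. Let $P$ be the polytope \eqref{eq:P} for the constraints
\[
\|x-a\|^2-4\eps\ge0\qquad\forall a\in\mathcal A .
\]
Let $V$ be the volume of a ball of radius $2\sqrt\eps$, and note that $2\sqrt\eps\le R/2$. We claim that if $f$ is affine and $f\le0$ on $N_k^t(P)$, then $x\mapsto-f(xx^\top)$ lies in $\cC_{k^tV}$.

The set $N_k^t(P)$ is nonempty, since it contains $xx^\top$ for $x$ on the boundary of $\mathcal B$. By Farkas' lemma for infinite systems, $f$ is a limit of nonnegative combinations of the defining inequalities of this set and the constant $-1$. So it suffices to check the defining inequalities. For those of $P$ the claim is clear. For a $k$-cut $g\le0$, it follows by induction from \eqref{eq:rule}, because $g(xx^\top)>0$ is possible only where one of the $k$ premises is violated.

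Finally, on symmetric matrices in $\Delta$ we have $\Lambda(\|x-a\|^2)(W)=\|We-a\|^2+\tr\Sigma(W)$. Averaging $\pm\alpha^\top\Sigma\alpha$ over $\alpha\in\{\pm1\}^n$ shows that $|\tr\Sigma|\le\delta$. So every $W\in P^\eps$ has $\|We-a\|^2\ge3\eps$ for all $a\in\mathcal A$, and hence $We\notin\mathcal B'$. Therefore $\Lambda(\|x-x^0\|^2)\ge R^2/4-\eps$ on $P^\eps$. On $\Delta$ this function equals $\tr W-1/n$, which is $1$-Lipschitz. For $t=r_k(P,\eps)$, it is thus at least $R^2/4-2\eps\ge R^2/9$ on $N_k^t(P)$. The claim now gives $(R/3)^d\le k^t(2\sqrt\eps)^d$, which is (ii).

To prove (iii), we use the \L ojasiewicz inequality~\cite[Corollary~2.6.7]{BCR}: if $u,v\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and $u$ vanishes wherever $v$ does, then $u\le C'v^\theta$ for some $C'>0$ and $\theta\in(0,1]$. On $P$, take $v=\delta$ and let $u$ be the distance to $P\cap\cR$. Then every point of $\conv(P^\eps)$ is within $C'\eps^\theta$ of $\conv(P\cap\cR)$. For large $j$, part (i) with $\eps=(2\sqrt n\,\rho^j)^{2/3}$ bounds the Hausdorff distance after $1+nj$ rounds by $\eps+C'\eps^\theta$. This proves (iii).

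The last statement follows from (i) and (ii), because $\sin(\pi/k)\le k^{-1/8}$ for $k\ge3$, and $6n\sqrt\eps\le\eps^{1/4}$ for $\eps\le(6n)^{-4}$.
\end{proof}

The polytope in (ii) has exponentially many constraints. It shows that (i) is optimal among bounds that do not depend on the number of constraints.

\subsection{Finite convergence}
The convex hull of a rank-1 set may be curved, so we look for finite convergence one objective at a time. The multiplier condition below holds, in particular, at a Karush--Kuhn--Tucker point with strict complementarity and the usual second-order sufficient condition.

\begin{theorem}\label{thm:finite}
Let $c,q_1,\dots,q_m$ be quadratic functions on $H$, with $x_1,\dots,x_n$ among the $q_j$, and let $P$ be given by \eqref{eq:P}. Suppose that $\min\{c(x)\,|\,x\in H,\ q_j(x)\ge0\ \forall j\in[m]\}$ has a unique minimizer $x^*$. Suppose also that there is $\lambda\in\R^m_+$, with $\lambda_jq_j(x^*)=0$ for all $j$, such that the function $L=c-\sum_j\lambda_jq_j$ on $H$ has zero gradient at $x^*$, and its Hessian is positive definite on
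\[
\{z\,|\,e^\top z=0,\ \nabla q_j(x^*)^\top z=0\text{ whenever }\lambda_j>0\}.
\]
Then the minimum of $\Lambda(c)$ over $N_3^t(P)$ equals $c(x^*)$ for all sufficiently large $t$.
\end{theorem}
\begin{proof}
We may assume that $c(x^*)=0$ and that the positive multipliers are $\lambda_1,\dots,\lambda_J$. Put $z=x-x^*$. For $j\le J$, write $q_j$ as a linear form $\ell_j$ in $z$ plus a quadratic form in $z$. After scaling the constraints, $|\ell_j|\le\|z\|$. By Lemma~\ref{lem:split}, all matrices in $N_3(P)$ are positive semidefinite. So $\Lambda(q)\ge0$ on $N_3(P)$ whenever $q\ge0$ on $H$, and we use this freely.

We prove, for $i=J,J-1,\dots,0$, that there are $\kappa,\eta,B>0$ and $t\ge1$ with
\begin{equation}\label{eq:Ii}
\Lambda(c)\ \ge\ \kappa\,\Lambda(\|z\|^2)+\sum_{j\le i}\Big(\eta\,|\Lambda(\ell_j)|-B\,\Lambda(\ell_j^2)\Big)\qquad\text{on }N_3^t(P).
\end{equation}
The case $i=0$ gives $\Lambda(c)\ge0$, which proves the theorem.

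First let $i=J$. The function $L$ is a quadratic form in $z$ that is positive definite on the common kernel of the $\ell_j$. Such a form becomes positive definite after adding a large multiple of $\sum_j\ell_j^2$~\cite{Debreu}. So $L+B\sum_j\ell_j^2\ge2\kappa\|z\|^2$ for some $B,\kappa>0$. For a suitable constant $C$, on $N_3(P)$ we have
\[
\Lambda(q_j)=|\Lambda(q_j)|\ge|\Lambda(\ell_j)|-C\Lambda(\|z\|^2)\qquad\forall j\le J.
\]
Since $\Lambda(c)=\Lambda(L)+\sum_j\lambda_j\Lambda(q_j)$, inequality \eqref{eq:Ii} holds whenever $\eta\le\lambda_j$ for all $j\le J$ and $\eta JC\le\kappa$.

Now assume \eqref{eq:Ii} for some $i\ge1$, and put $r=\eta/B$. The feasible set is compact and $x^*$ is the only minimizer. So there is $\gamma>0$ with $c>\gamma(\|z\|^2-r^2/4)$ at every feasible point. By Theorem~\ref{thm:two} and compactness, after increasing $t$ we have
\begin{equation}\label{eq:far}
\Lambda(c)\ \ge\ \gamma\Big(\Lambda(\|z\|^2)-\frac{r^2}4\Big)\ \ge\ \frac\gamma2\big(\Lambda(\ell_i^2)-r^2\big)+\frac\gamma2\Lambda(\|z\|^2)+\frac{\gamma r^2}4\qquad\text{on }N_3^t(P).
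\end{equation}
Let $\kappa'=\min\{\kappa,\gamma/2\}$ and $\eta'=\min\{\eta,\gamma r^2/(8J)\}$. For signs $s_j\in\{\pm1\}$, consider the affine function
\[
F:=\Lambda(c)-\kappa'\Lambda(\|z\|^2)-\sum_{j<i}\Big(\eta's_j\Lambda(\ell_j)-B\,\Lambda(\ell_j^2)\Big).
\]
By \eqref{eq:Ii}, \eqref{eq:far} and $|\Lambda(\ell_j)|\le2$, the following three inequalities hold on $N_3^t(P)$:
\[
F\ge\pm\eta\,\Lambda(\ell_i)-B\,\Lambda(\ell_i^2),\qquad F\ge\frac\gamma2\big(\Lambda(\ell_i^2)-r^2\big).
\]
At every point $xy^\top\in\cR$, one of the three right-hand sides is nonnegative. To see this, let $u$ and $v$ be the values of $\ell_i$ at $x-x^*$ and $y-x^*$, so that $\Lambda(\ell_i)=(u+v)/2$ and $\Lambda(\ell_i^2)=uv$. The cases $uv\le0$ and $uv\ge r^2$ are immediate. If $0<uv<r^2$, then $\eta|u+v|/2\ge\eta\sqrt{uv}\ge Buv$.

Hence $-F\le0$ is a $3$-cut. Since the signs are arbitrary, \eqref{eq:Ii} holds for $i-1$ with $\kappa'$, $\eta'$, $B$ and $t+1$.
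\end{proof}

\subsection{Some cases with slow convergence}
Neither Theorem~\ref{thm:geo}(i) nor Theorem~\ref{thm:finite} has an analogue for two constraints.

\begin{theorem}\label{thm:slowtwo}
The following hold for the two-constraint closure.
\begin{enumerate}
\item Every symmetric polytope $P\subseteq\Delta$ satisfies $r_2(P,\eps)\le(1+\lceil8n^2/\eps\rceil)\lceil\log_2(2/\eps)\rceil$.
\item For $n=2$ and $\eps\le1/10$, there is a symmetric polytope $P$ with $r_2(P,\eps)>1/(144\eps)$.
\item For $n=2$, there is a QCQP satisfying the hypotheses of Theorem~\ref{thm:finite} such that the minimum of $\Lambda(c)$ over $N_2^t(P)$ is smaller than $c(x^*)$ for every $t$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:two}. Without symmetry, no fixed number of constraints gives a logarithmic bound.

\begin{theorem}\label{thm:slowrect}
Let $k\ge2$ and $n_1=n_2=(k+3)(k+4)+1$. There is $c_k>0$ such that, for all sufficiently small $\eps$, some polytope $P\subseteq\Delta$ defined by $(k+4)^2$ linear equations satisfies $r_k(P,\eps)\ge c_k\,\eps^{-1/2}$.
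\end{theorem}
The proof is given in Appendix~\ref{app:rect}. These lower bounds extend to larger matrices by adding zero rows and columns, since a $k$-cut restricts to a $k$-cut on a submatrix. The proofs of Theorem~\ref{thm:geo}(ii) and Theorem~\ref{thm:slowrect} use only that a cut holds at the points of $\cR$ that satisfy its premises. They therefore remain valid if the equation $e^\top We=1$ may be used without being counted.

\section{Application of results to the pooling problem}\label{sec:pool}

\subsection{A single pool}
The decomposed flows through a pool form a nonnegative rank-1 matrix with bounded row and column sums. Optimizing over this set is conjectured to be NP-hard in~\cite{DKS}, and Jalilian and Kocuk~\cite{JK} give a second-order cone representation of its convex hull that has exponential size. Theorem~\ref{thm:two} applies after normalization. For fixed $\eps$, the $\eps$-rank is $O(\log(n_1n_2))$, whatever further linear constraints are imposed on the matrix.

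\subsection{The whole network}
Consider the $pq$-formulation of the generalized pooling problem, in the notation of~\cite{DKS}. It has arc flows $f_{ij}\in[0,u_{ij}]$, with $0<u_{ij}<\infty$, proportions $q_i^s\in[0,1]$ and decomposed flows $x_{ij}^s$. These variables lie in a polytope $\Pi$, and the only nonconvex constraints are
\begin{equation}\label{eq:bil}
x_{ij}^s=q_i^sf_{ij}\qquad\text{for each pool $i$, each arc $(i,j)$ and each source $s$ that reaches $i$.}
\end{equation}
Let $p$ be the number of proportion variables. We add a variable $w_i^s$ for the square of each of them. Let $K$ be the set of points over $\Pi$ that satisfy
\[
(q_i^s)^2\le w_i^s\le q_i^s,\qquad
\begin{bmatrix}1&q_i^s&f_{ij}\\ q_i^s&w_i^s&x_{ij}^s\\ f_{ij}&x_{ij}^s&u_{ij}f_{ij}\end{bmatrix}\succeq0
\]
for all indices in \eqref{eq:bil}. This is a compact convex relaxation. For each pair $(q,w)=(q_i^s,w_i^s)$, the matrix $X=\left[\begin{smallmatrix}w&q-w\\ q-w&1-2q+w\end{smallmatrix}\right]$ lies in $\Delta$, and it lies in $\cR$ at feasible points.

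A \emph{local $3$-cut} is obtained as follows. Take one such $X$, an affine function $\zeta$ of all the variables, and positive $2\times2$ matrices $A^1,A^2,A^3$ such that the inequalities $\langle A^l,X\rangle\le\zeta$ hold on the current relaxation. If $\langle B,\cdot\rangle\le1$ is valid for $\cU^3([A^l,1]_{l=1}^3)$, add $\langle B,X\rangle\le\zeta$. This cuts off no feasible point, because $\langle B,X\rangle\le\max_l\langle A^l,X\rangle$ on $\cR$.

\begin{corollary}\label{cor:pool}
After $pt$ rounds of all local $3$-cuts, every remaining point of $K$ is the mean of a random point of $K$ with
\[
\E\,\max_{i,j,s}\frac{|x_{ij}^s-q_i^sf_{ij}|}{u_{ij}}\ \le\ \frac p4\Big(\frac{\sqrt3}2\Big)^t .
\]
For every feasible instance with a linear objective, the dual bounds converge geometrically to the optimal value.
\end{corollary}
\begin{proof}
Let $\sigma_i^s=(w_i^s-(q_i^s)^2)^{1/2}\le1/2$, and let $\sigma$ be the sum of these $p$ functions. The cuts in the proof of Lemma~\ref{lem:contract}, for $k=3$, are local $3$-cuts even when $F$ depends on all the variables: take $\zeta=1-\theta F$ with $\theta>0$ small, as in Lemma~\ref{lem:rule}. Hence \eqref{eq:cyc} holds with $p$ in place of $n$ and $\rho=\sqrt3/2$.

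So every affine minorant of $\sigma$ on $K$ is at most $\rho^tp/2$ at each remaining point. The same bound then holds for the convex envelope of $\sigma$ on $K$. This means that the point is the mean of a random point of $K$ with $\E\sigma\le\rho^tp/2$. A Schur complement in the matrix inequality gives
\[
(x_{ij}^s-q_i^sf_{ij})^2\le(\sigma_i^s)^2f_{ij}(u_{ij}-f_{ij})\le\sigma^2u_{ij}^2/4,
\]
and the first claim follows. By the \L ojasiewicz inequality, the distance from a point of $\Pi$ to the feasible set is at most a constant times the $\theta$-th power of its largest violation, for some $\theta\in(0,1]$. Jensen's inequality now gives the second claim.
\end{proof}

\section{Comparison with previous work}
The operator $N_k$ is a rank-1 counterpart of the $k$-aggregation closure of Bodur et al.~\cite{Bodur} for integer programs. For quadratic inequalities, the papers~\cite{DMS,BDS} give conditions under which a single round of aggregations describes the convex hull, and Xu and Pokutta~\cite{XP} derive cuts for QCQPs from pairs of base inequalities. Our results concern repeated rounds, and Theorems~\ref{thm:two} and~\ref{thm:geo} need no such conditions.

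Convergence in the limit is known for other operators. Kojima and Tun\c{c}el~\cite{KT} proved it for successive semidefinite and linear relaxations, whose iteration complexity was studied by Kojima and Takeda~\cite{KTa}. Bienstock, Chen and Mu\~noz~\cite{BCM} proved it for cuts obtained by removing balls from the whole relaxation, and Del Pia and Weismantel~\cite{DW} proved it for the mixed-integer split closure. To the best of our knowledge, it was not known that the two-constraint sets of~\cite{DKS} suffice, nor that a closure defined by a fixed number of constraints converges geometrically on all bounded QCQPs. Theorem~\ref{thm:finite} parallels Nie's theorem~\cite{Nie} on the finite convergence of the Lasserre hierarchy, but here no variables of higher degree are introduced.

Several ingredients of our proofs are borrowed. The entropy and variance potentials in Theorems~\ref{thm:two} and~\ref{thm:slowtwo}(i) come from correlation rounding~\cite{BRS,RT}. Treating one variable at a time follows Balas~\cite{Balas}, and cuts based on the reverse convex inequality $W_{ii}\le x_i^2$ go back to Saxena, Bonami and Lee~\cite{SBL}. The covering argument in Theorem~\ref{thm:geo}(ii), and the tracking of surviving points in the appendix, are in the spirit of Chv\'atal, Cook and Hartmann~\cite{CCH}.

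\section{Conclusion}
Rank-1 sets with two side constraints are enough to generate, in the limit, the convex hull of every bounded nonnegative rank-1 set in normalized form. For bounded QCQPs, a third constraint makes the convergence geometric, and finite under the hypotheses of Theorem~\ref{thm:finite}. Any larger fixed number of constraints improves the worst-case number of rounds only by a constant factor as $\eps\to0$.

Two questions remain open. For nonsymmetric sets, the exponent of $1/\eps$ in the worst-case $\eps$-rank lies between $1/2$ and $2$, and we do not know its value. We also do not know whether the lower bound in Theorem~\ref{thm:geo}(ii) is attained with polynomially many side constraints.

\appendix
\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:slowtwo}}\label{app:two}

\begin{proof}[Proof of Part (i)]
If $\Sigma\succeq0$, then $\delta$ is attained with $\beta=\alpha$, and $\tr\Sigma\le\delta\le n\tr\Sigma$. Let $K\subseteq P$ be compact and convex, $T=\lceil8n^2/\eps\rceil$ and $W_0\in N_2^{T+1}(K)$. Apply Lemma~\ref{lem:split} repeatedly with such an $\alpha$. This gives a martingale $W_0,\dots,W_T$ in $N_2(K)$, where $\Sigma\succeq0$. In each step $2\sqrt n\,\E\|x'-x\|\ge\delta(W)\ge\tr\Sigma(W)$, and so
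\[
\E\tr\Sigma(W')=\tr\Sigma(W)-\E\|x'-x\|^2\le\tr\Sigma(W)-\frac{(\tr\Sigma(W))^2}{4n}.
\]
By Jensen's inequality, $m_t:=\E\tr\Sigma(W_t)\ge0$ satisfies $m_{t+1}\le m_t-m_t^2/(4n)$. Thus $1/m_{t+1}\ge1/m_t+1/(4n)$ as long as $m_{t+1}>0$, and $m_T\le4n/T$. Hence $\E\delta(W_T)\le\eps/2$. Markov's inequality and Lemma~\ref{lem:boost} complete the proof.
\end{proof}

Now let $n=2$. We describe a symmetric $W\in\Delta$ by $s=x_1$ and $v=W_{11}-s^2$, so that $\delta(W)=4|v|$. Let $X(s)=xx^\top$ for $x=(s,1-s)^\top$. These points form an arc of a parabola. For $0\le l<h\le1$, put
\[
C(l,h):=\conv\{X(s)\,|\,l\le s\le h\}=\{W\,|\,0\le v\le(s-l)(h-s)\}.
\]

\begin{lemma}\label{lem:lens}
Let $K\subseteq\Delta$ be compact, convex and symmetric, and let $W\in K\cap C(0,1)$. Suppose that, for every $a\in(0,1)$, $W$ is a convex combination of points of $K\cap(C(0,a)\cup C(a,1))$. Then $W\in N_2(K)$.
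\end{lemma}
\begin{proof}
Take a $2$-cut $g\le0$ with premises $f_1,f_2\le0$. The function $D(s)=f_1(X(s))-f_2(X(s))$ is a polynomial of degree at most two. Let $C_1$ and $C_2$ be the convex hulls of the points $X(s)$, $s\in[0,1]$, with $D(s)\ge0$ and $D(s)\le0$, respectively. Then $g\le f_i$ on $C_i$, so $g\le0$ on $K\cap(C_1\cup C_2)$.

If $D$ does not change sign in $(0,1)$, one of $C_1,C_2$ equals $C(0,1)$. If it changes sign twice, $C_1$ and $C_2$ are the two parts into which a chord divides $C(0,1)$. If it changes sign once, at $a$, then $C_1\cup C_2\supseteq C(0,a)\cup C(a,1)$. In each case $g(W)\le0$.
\end{proof}

\begin{proof}[Proof of Part (ii)]
Let $P$ be given by the constraints $(x_1-a)^2\ge\eps$, where $a$ runs over a finite set that comes within $\sqrt\eps/2$ of every point of $[0,1]$. In the coordinates above they read $(s-a)^2+v\ge\eps$. So $v\ge3\eps/4$ on $P$, and $P^\eps$ is empty. Put $\tau=12\eps$ and
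\[
T_t:=\{W\,|\,|s-\tfrac12|\le\tfrac18-\tau t,\ \ \eps+\tau^2t\le v\le2\eps\}.
\]
This set is nonempty for $t\le1/(144\eps)$, so it suffices to prove $T_t\subseteq N_2^t(P)$. We have $T_0\subseteq P\cap C(0,1)$. Assume the inclusion for $t$, and let $W\in T_{t+1}$ and $a\in(0,1)$.

If $W\notin C(0,a)\cup C(a,1)$, then $v>s(a-s)$ and $v>(s-a)(1-s)$. Since $s\in[3/8,5/8]$, this gives $|s-a|<6\eps$. The matrix $W$ is the midpoint of the two matrices with coordinates $(s\pm\tau,\,v-\tau^2)$, and both lie in $T_t$. Each of $(s+\tau-a)(1-s-\tau)$ and $(s-\tau)(a-s+\tau)$ is at least $6\eps\cdot\frac38>2\eps$. So one of these matrices lies in $C(a,1)$ and the other in $C(0,a)$. Lemma~\ref{lem:lens} gives $W\in N_2^{t+1}(P)$.
\end{proof}

\begin{proof}[Proof of Part (iii)]
Minimize $c=(x_1-\frac12)(\frac23-x_1)$ subject to $\frac12\le x_1\le\frac58$. The unique minimizer is $x_1=\frac12$, with value $0$. The active constraint has multiplier $\frac16$, so the hypotheses of Theorem~\ref{thm:finite} hold. Let
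\[
W_t:=\frac{X(1/2)+3^{-t}X(3/4)}{1+3^{-t}}.
\]
Then $\Lambda(c)(W_t)<0$, and we show that $W_t\in N_2^t(P)$. This holds for $t=0$. Assume it for $t$. Then $W_{t+1}$ lies on the segment between $X(1/2)$ and $W_t$, which is contained in $N_2^t(P)$.

If $a\notin(\frac12,\frac34)$, the whole segment lies in $C(0,a)$ or in $C(a,1)$. Otherwise put $\omega=(a-\frac12)/(\frac34-a)$. Evaluating $\Lambda(x_1(a-x_1))$ and $\Lambda((x_1-a)(1-x_1))$ at $W_j$, we find
\[
W_j\in C(0,a)\iff3^{-j}\le2\omega/3,\qquad W_j\in C(a,1)\iff3^{-j}\ge2\omega .
\]
So $W_{t+1}\in C(0,a)$ or $W_t\in C(a,1)$. Since also $X(1/2)\in C(0,a)$, Lemma~\ref{lem:lens} applies to $W_{t+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slowrect}}\label{app:rect}
In this proof all distances are Euclidean, and all constants depend only on $k$.

\textbf{The instance.} Let $r=k+3$. We identify the affine hull of the vectors $x$ with the space of matrices $U\in\R^{(r+1)\times r}$, and that of the vectors $y$ with the space of matrices $V\in\R^{r\times(r+1)}$. We choose these affine identifications so that the ball of radius $2$ about the origin consists of positive vectors. The affine hull of $\Delta$ then becomes a space of triples $(U,V,Z)$. The rank-1 points are those with $Z=U\otimes V$, and $\delta$ is a norm of $Z-U\otimes V$.

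Let $\mu$ be the linear map with $\mu(U\otimes V)=UV$. For small $\tau>0$, put
\[
P:=\{(U,V,Z)\in\Delta\,|\,\mu(Z)=\tau I_{r+1}\}.
\]
The matrix $UV$ is singular, so $\mu(Z-U\otimes V)=\tau I-UV$ has norm at least $\tau$ on $P$. Hence $P^\eps$ is empty if $\tau=C_0\eps$ for a suitable constant $C_0$. It remains to show that $N_k^t(P)\ne\emptyset$ for $t\le c/\sqrt\tau$, for some constant $c>0$.

\textbf{The surviving points.} For $i,j\in[r+1]$, orthogonal unit vectors $a,b\in\R^r$ and $s,s'\ge0$, let $g(s,s')$ be the rank-1 point with $U=s\,e_ia^\top$ and $V=s'\,be_j^\top$. Let $\Gamma$ be the orthogonal projector onto $\{a,b\}^\perp$. Let $S(a,b)$ be the triple $(0,0,Z)$ in which the entry of $Z$ corresponding to $U_{hl}V_{l'h'}$ is $\Gamma_{ll'}/(r-2)$ if $h=h'$, and zero otherwise. This $Z$ satisfies $\mu(Z)=I$. Letting all the parameters vary, define
\[
G_\lambda:=\{g(s,s')\,|\,s+s'\le\lambda\},\qquad G_\lambda^\tau:=\{g(s,s')+\tau S(a,b)\,|\,s+s'\le\lambda\}.
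\]
The set $G_1$ is compact and consists of positive matrices, so $G_1^\tau\subseteq P$ for small $\tau$. We claim that there is a constant $C$ such that, with $\theta=1-C\sqrt\tau$, for $\lambda\in[\frac12,1]$ and compact convex $K\subseteq P$,
\begin{equation}\label{eq:ghost}
G_\lambda^\tau\subseteq K\qquad\Longrightarrow\qquad G_{\theta\lambda}^\tau\subseteq N_k(K).
\end{equation}
Since $\theta^t\ge\frac12$ for $t\le1/(2C\sqrt\tau)$, this proves the theorem. Fix $W=g(s,s')+\tau S(a,b)$ with $s+s'\le\theta\lambda$.

\textbf{$K$ contains a relative ball around $W$.} The sets $G_\lambda$ lie in the subspace $\mathcal L=\{\mu(Z)=0\}$. The convex hull of $G_{1/2}$ contains the points $\pm\frac12(e_ia^\top,0,0)$ and $\pm\frac12(0,be_j^\top,0)$. Averaging over $(a,b)$ and $(-a,-b)$ shows that it also contains $\pm\frac1{16}(0,0,e_ia^\top\otimes be_j^\top)$. These points span $\mathcal L$, because the matrices $ab^\top$ with $a\perp b$ span the matrices of trace zero. So $\conv(G_{1/2})$ contains a ball in $\mathcal L$ of some radius $\eta>0$ about the origin. Next,
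\[
g(s,s')=\theta^2\,g\Big(\frac s\theta,\frac{s'}\theta\Big)+(1-\theta)\frac s\lambda\,g(\lambda,0)+(1-\theta)\frac{s'}\lambda\,g(0,\lambda),
\]
and the three weights sum to at most $\theta$. Hence $\conv(G_\lambda)$ contains the ball in $\mathcal L$ of radius $(1-\theta)\eta$ about $g(s,s')$.

The set $\conv(G_\lambda^\tau)-\tau S(a,b)$ lies in $\mathcal L$ and is within Hausdorff distance $C_1\tau$ of $\conv(G_\lambda)$. Comparing support functions, we conclude that $K$ contains the ball in $W+\mathcal L$ with center $W$ and radius $C\eta\sqrt\tau-C_1\tau$.

\textbf{$W$ satisfies every $k$-cut.} Let $f_1,\dots,f_k\le0$ on $K$, and let $\pi$ be the orthogonal projection onto $W+\mathcal L=\{\mu(Z)=\tau I\}$. There are matrices $M^l$ such that
\begin{equation}\label{eq:dec}
f_l(W')=f_l(\pi W')+\langle M^l,\mu(Z')-\tau I\rangle\qquad\text{for all }W'=(U',V',Z').
\end{equation}
Consider the polytope
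\[
\{d\in\R_+^{r+1}\,|\,e^\top d=r+1,\ \langle M^l,\Diag(d)-I\rangle=0\ \ \forall l\in[k]\}.
\]
It contains $e$, so $e$ is the mean of a random vertex $d$. Each vertex has at most $k+1=r-2$ nonzero entries. Given $d$, choose a uniformly random orthonormal family $(o_h)$ in $\{a,b\}^\perp$, indexed by the support of $d$. Let $A$ have rows $\sqrt{\tau d_h}\,o_h^\top$, with zero rows outside this support. With $U,V$ the components of $g(s,s')$, let $W'$ be the rank-1 point with
\[
U'=U+A,\qquad V'=V+A^\top .
\]
Since $\|A\|^2=\tau(r+1)$, for small $\tau$ we have $W'\in\cR$ and $\|W'-W\|\le C_2\sqrt\tau$. Given $d$, we have $\E o_h=0$, $\E o_ho_h^\top=\Gamma/(r-2)$, and $\E o_ho_{h'}^\top=0$ for $h\ne h'$. Together with $\E d=e$, this gives $\E W'=W$.

Moreover, $UV=0$, $UA^\top=0$ and $AV=0$, so $U'V'=AA^\top=\tau\Diag(d)$. The last term of \eqref{eq:dec} therefore vanishes. Take $C=(C_1+C_2)/\eta$. Then $\pi W'$ lies in the ball found above, and so $f_l(W')=f_l(\pi W')\le0$ for all $l$. Thus $W$ is the mean of points of $\cR$ that satisfy all the premises, and it satisfies the cut. This proves \eqref{eq:ghost}. \qed

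\end{document}
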